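# THE PRICE OF STORAGE IN THE ALL-AT-ONCE SOLUTION OF TIME-DEPENDENT OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-at-once methods keep the unknowns of all $N$ time levels in memory. We ask how much work is needed to avoid this. We consider linear-quadratic problems with a fixed regularization parameter, bounded data and control and observation operators, and arbitrary non-expansive time steps. No smoothing, time invariance or low rank structure is assumed. We show that the solution can be written out to accuracy $N^{-\alpha}$ with storage for $O(\log N)$ spatial vectors and with
$$N(\log N)^{(1/4+o(1))\log\log N}$$
time steps and vector operations, where logarithms are to base 2. This bound, including the constant $1/4$, is optimal in the worst case among methods that store polylogarithmically many vectors and generate them from the data by applying the given operators and combining vectors of the same time level. The upper bound extends, with $O(\log^2N)$ vectors, to $O(\log N)$ gradient steps for analytic semilinear problems with bounded iterates. We also show how to reproduce block-preconditioned MINRES iterates exactly without storing them. All results assume exact arithmetic.

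**AMS subject classifications.** Primary 65F10, 49M41, 65Y20. Secondary 68Q17.

**Key words.** Time-dependent PDE-constrained optimization, Saddle point systems, Checkpointing, Time-memory trade-off, Universal trees

## 1. Introduction

In the optimal control of an evolution equation, the state $y$ runs forward in time, the adjoint $p$ runs backward, and each drives the other. After discretization with $N$ time steps and elimination of the control, a linear-quadratic problem becomes a saddle point system
$$\underbrace{\begin{bmatrix}\mathcal W&-\mathcal K^*\\-\mathcal K&-\mathcal G\end{bmatrix}}_{\mathcal A}\begin{bmatrix}y\\p\end{bmatrix}=b,\tag{1.1}$$
with $\mathcal K$ block bidiagonal and $\mathcal W,\mathcal G$ block diagonal and positive semi-definite. Stoll and Wathen [15] solve such problems by MINRES. Their preconditioner consists of approximate forward and adjoint evolutions, so that no Schur complement has to be stored. Later preconditioners are also robust in the regularization parameter [11]. However, each Krylov vector still contains whole trajectories.

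Checkpointing removes this difficulty for a single gradient evaluation. Griewank [3] showed that $O(\log N)$ stored states and $O(N\log N)$ steps suffice, and optimal schedules are known [4]. But the control must be available, and a distributed control is as large as the trajectory. If it is recomputed as well, the reversals become nested. Sternberg and Griewank [12, 13] treat three sweeps. With nested bisection, each further sweep costs another factor of order $\log N$, while a convergent solver needs a growing number of sweeps. Time-domain decomposition [6] keeps interface values but has to solve control problems on the subintervals. Low rank methods [2, 14] need a compressible solution.

Our aim is to find the trade-off between storage and work for the solution of the whole optimality system. With polylogarithmic storage, the optimal overhead in the model of Section 2 turns out to be smaller than every power of $N$ and larger than every power of $\log N$. We determine its logarithm asymptotically.

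The algorithm is a recursive decomposition in time in which expensive corrections are refreshed rarely. Its schedule of accuracies is related to Kiełbasiński's binary cascade refinement [8]. Its call tree resembles the universal trees used for parity games and nested fixed points [5, 7]. Our lower bound is inspired by the lower bound for such trees in [1], and its counting step is a Sauer–Shelah type argument of the kind used in [10]. The hard problem contains a tridiagonal chain, as in lower bounds for first order methods [9]. What is new is the error analysis that makes such schedules work for optimality systems, and the proof that limited storage forces them.

Section 2 gives the problem, the cost model and the main results. Section 3 treats short time intervals. In Section 4 we solve the full problem and give extensions to nonlinear problems and preconditioned iterations. Section 5 contains the lower bound.

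## 2. The problem and the cost model

All logarithms are to base 2. Let $\tau=1/N$, and let $X_0,\dots,X_N$ and $U_1,\dots,U_N$ be finite-dimensional real inner product spaces. We minimize
$$\frac12\sum_{k=0}^N\tau_k\langle W_k(y_k-\bar y_k),y_k-\bar y_k\rangle+\frac{\beta\tau}2\sum_{k=1}^N\|u_k\|^2,\tag{2.1}$$
where $\tau_k=\tau$ for $k<N$ and $\tau_N=1$, subject to
$$y_k=A_ky_{k-1}+\tau(B_ku_k+f_k),\qquad y_0\text{ given}.\tag{2.2}$$
We fix $\beta\in(0,1]$ and assume
$$\|A_k\|,\|B_k\|\le1,\qquad 0\le W_k=W_k^*\le I,\qquad \|y_0\|,\|f_k\|,\|\bar y_k\|\le1.\tag{2.3}$$

For the heat equation in [15], with lumped mass matrix $M$ and stiffness matrix $K$, we use the $M$-inner product and $A_k=(M+\tau K)^{-1}M$. Observation at the final time or over the whole interval is covered, as are arbitrary observation and control subdomains. So are energy-stable schemes for transport and wave equations.

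With $G_k=\beta^{-1}B_kB_k^*$, the optimality conditions are $u_k=-\beta^{-1}B_k^*p_k$ and
$$\begin{aligned}y_k&=A_ky_{k-1}+\tau(f_k-G_kp_k),\\ p_{k-1}&=A_k^*p_k+\tau W_{k-1}(y_{k-1}-\bar y_{k-1}),\qquad p_N=W_N(y_N-\bar y_N).\end{aligned}\tag{2.4}$$
This is (1.1) with $(\mathcal Ky)_0=y_0$, $(\mathcal Ky)_k=y_k-A_ky_{k-1}$, $\mathcal W=\operatorname{blkdiag}(\tau_kW_k)$ and $\mathcal G=\operatorname{blkdiag}(0,\tau G_1,\dots,\tau G_N)$. An *$\varepsilon$-solution* approximates every $y_k$, $p_k$ and $u_k$ to within $\varepsilon$.

A *slice* at level $k$ is a vector in $X_k$ or $U_k$. A *slice method with storage $s$* starts with an empty memory and never holds more than $s$ slices. It may discard slices, and its operations are

- loading a data vector or a zero vector;
- applying $A_k$, $A_k^*$, $B_k$, $B_k^*$ or $W_k$ to a slice in its domain;
- forming a linear combination of two slices in the same space;
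- writing a slice to a write-only output.

The *work* is the number of operations. Spaces at different levels count as different. The choice of operations and coefficients may depend on the problem in any way, for instance through inner products. The model contains checkpointing, multiple shooting and Krylov methods built from these operators. It excludes methods that mix time levels, such as low rank compression, and methods that manipulate individual entries of a slice.

**Theorem 2.1.** *Assume (2.3). Let $m\ge2$ be an integer, $0<\varepsilon\le1/2$ and $\Lambda=2+\log(N/\varepsilon)/\log m$. There is an explicit slice method that writes out an $\varepsilon$-solution in order of increasing time with*
$$\text{storage}\le Cm\Lambda,\qquad\text{work}\le CN\log(N/\varepsilon)\,2^{\frac14\log^2\Lambda+C\log\Lambda}.$$
*The constant $C$ depends only on $\beta$.*

**Theorem 2.2.** *There are absolute constants $\lambda_0,C$ with the following property. Let $s\ge2$ and $\lambda=\log\min\{N,1/\varepsilon\}/\log s\ge\lambda_0$. Then there is a problem satisfying (2.3) on which every slice method with storage $s$ that computes $p_0$ to within $\varepsilon$ makes at least*
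$$N\,2^{\frac14\log^2\lambda-C\log\lambda\log\log\lambda}$$
*applications of the operators $A_k$ and $A_k^*$.*

**Corollary 2.3.** *Fix $\beta$ and $\alpha>0$, and let $\varepsilon=N^{-\alpha}$. There is a constant $C_0$ such that, for $C_0\log N\le s\le(\log N)^{O(1)}$, the optimal worst-case work of slice methods with storage $s$ on the class (2.3) is*
$$N(\log N)^{(1/4+o(1))\log\log N}\qquad(N\to\infty).$$
*For every fixed $\gamma>0$ and large $N$, storage $N^\gamma$ permits work $O(N\log N)$.*

*Proof.* For the first statement take $m=2$ in Theorem 2.1, and note that $\log\Lambda$ and $\log\lambda$ are both asymptotic to $\log\log N$. For the second take $m=\lceil N^{\gamma/2}\rceil$, so that $\Lambda=O(1)$. ∎

## 3. The short interval case

We work with a general two-way system
$$(y_k,p_{k-1})=(A_ky_{k-1},A_k'p_k)+c_k(y_{k-1},p_k),\qquad k=1,\dots,N,\tag{3.1}$$
in finite-dimensional complex normed spaces. Pairs carry the maximum norm. We assume that $\|A_k\|,\|A'_k\|\le1$, and that $c_k$ is holomorphic with $\|c_k(v)\|\le\kappa\tau$ on $\|v\|<2$, where $\kappa\ge1$. Real problems are complexified for the analysis only.

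We shall use the Cauchy estimate in the following form. A holomorphic map bounded by $a$ on an open ball of radius $\rho+\theta$ has Lipschitz constant at most $a/\theta$ on the concentric closed ball of radius $\rho$.

### 3.1. A hierarchy of intervals

Fix $m\ge2$. For $j\ge1$ put
$$\theta_j=\frac{m^{-j/3}}{40},\qquad\sigma_j=\sum_{l\ge j}\theta_l,\qquad\rho_j=2-2\sigma_j,\qquad\omega_j=1+10\sigma_j.$$
Since $\sigma_1<1/10$, we have $\rho_j>1$ and $\omega_j<2$.

Divide the $N$ steps as evenly as possible into $Q=\min\{N,\lceil2\cdot40^3\kappa m\rceil\}$ intervals, which have depth 1. Divide each interval $I$ with $|I|\ge2$ steps as evenly as possible into $\min\{m,|I|\}$ children, and continue down to single steps. An interval of depth $j$ has at most $\lceil N/(Qm^{j-1})\rceil$ steps. Put $\delta_I=\kappa\tau|I|$. If $I$ has depth $j$ and $|I|\ge2$, it follows that
$$\delta_I\le\theta_j^3,\qquad j\le L:=\lfloor\log N/\log m\rfloor.\tag{3.2}$$

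An interval from level $k$ to level $k'$ has the *input* $v=(y_k,p_{k'})$ and the *output* $(y_{k'},p_k)$. Let $T_Iv$ be the output when all the maps $c_k$ are omitted.

Let $I$ have children $I_a$, and let $q=(q_a)$ with $q_a$ in the output space of $I_a$. Given $v$, one forward and one backward sweep solve the equations
$$\text{output of }I_a=T_{I_a}(\text{input of }I_a)+q_a .$$
Denote the resulting input of $I_a$ by $\iota_a(v,q)$ and the resulting output of $I$ by $T_Iv+\Sigma q$. These maps are linear. With $\|q\|=\sum_a\|q_a\|$ they satisfy
$$\|\iota_a(v,q)\|\le\|v\|+\|q\|,\qquad\|\Sigma q\|\le\|q\|.\tag{3.3}$$

For a single step $k$ set $c_I=c_k$. Otherwise define recursively
$$\Gamma(q)=\big(c_{I_a}(\iota_a(v,q))\big)_a,\qquad q^*=\Gamma(q^*),\qquad c_I(v)=\Sigma q^*.\tag{3.4}$$

**Lemma 3.1.** *Let $I$ have depth $j$ and let $\|v\|<\rho_j$. The fixed point in (3.4) exists and is unique in $\|q\|\le2\delta_I$. Both $q^*$ and $c_I$ are holomorphic in $v$ and bounded by $\delta_I$. Some solution of (3.1) on $I$ has input $v$ and output $T_Iv+c_I(v)$. Every solution with input $v$ and all norms below 1 has this output, and its children have the inputs $\iota_a(v,q^*)$.*

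*Proof.* We use induction from the single steps, and write $\delta=\delta_I$ and $\theta=\theta_j$. We have $2\delta+\theta\le\rho_{j+1}-\rho_j$. By (3.3), $\Gamma$ is therefore holomorphic and bounded by $\delta$ for $\|v\|<\rho_j$ and $\|q\|<2\delta+\theta$. On $\|q\|\le2\delta$ it is a contraction with constant $\delta/\theta\le\theta^2$. Its Picard iterates converge uniformly in $v$, so $q^*$ is holomorphic.

Joining solutions on the children gives a solution on $I$. Conversely, given a solution with norms below 1, let $q_a$ be the value of $c_{I_a}$ at its input to $I_a$. By induction these inputs equal $\iota_a(v,q)$. Hence $q=\Gamma(q)$ and $\|q\|\le\delta$, so $q=q^*$. ∎

### 3.2. Approximating $c_I$

A plain fixed point iteration for (3.4) calls every child many times, and these factors multiply over the depths. We arrange to call each child only once at full accuracy.

For $i\ge0$ put
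$$\eta_i=2^{-2^i-i},\qquad h_j=\max\{h:\eta_h\ge\theta_j\}.$$
We define an approximation $c_I^i$ of *index* $i$. For a single step, $c_I^i=c_I$. Otherwise let $j$ be the depth of $I$, and set $h=\min\{i,h_j\}$ and $r=i-h$. For $0\le\ell\le r$, let $\Gamma_\ell$ be $\Gamma$ with $c_{I_a}^{h+\ell}$ in place of $c_{I_a}$. For $\ell\ge1$ put $D_\ell=\Gamma_\ell-\Gamma_{\ell-1}$. Starting from $q^0=0$, compute
$$q^{t+1}=\Gamma_0(q^t)+\sum_{\ell=1}^{b(t)}D_\ell(q^{t_\ell}),\qquad t=0,\dots,2^r-1,\tag{3.5}$$
and set $c_I^i(v)=\Sigma q^{2^r}$. Here $b(t)$ is the number of binary digits of $t$, with $b(0)=0$, and $t_\ell$ is the largest multiple of $2^{\ell-1}$ not exceeding $t$. Thus the correction $D_\ell$ is stored, and is refreshed once every $2^{\ell-1}$ iterations.

**Lemma 3.2.** *If $I$ has depth $j$, then $c_I^i$ is holomorphic on $\|v\|<\rho_j$. On this ball $\|c_I^i-c_I\|\le\omega_j\delta_I\eta_i$. If $|I|\ge2$, the same bound holds for $\|q^{2^r}-q^*\|$.*

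*Proof.* We again use induction from the single steps, with $\delta=\delta_I$ and $\theta=\theta_j$. Put
$$\zeta=2^{-2^h},\qquad\phi(t)=2^{-h}\zeta^t/t .$$
Then $\phi$ is decreasing, $\phi(2^\ell)=\eta_{h+\ell}$, and $1/2\ge\zeta\ge\phi(1)\ge\theta$.

On $\|q\|<2\delta+\theta$ the induction hypothesis gives $\|\Gamma_\ell-\Gamma\|\le\omega_{j+1}\delta\phi(2^\ell)$. Hence $\|\Gamma_0\|\le2\delta$ and $\|D_\ell\|\le4\delta\phi(2^{\ell-1})$. On $\|q\|\le2\delta$ these maps have Lipschitz constants at most $2\theta^2$ and $4\theta^2\phi(2^{\ell-1})$.

Let $e_t=\|q^t-q^*\|$, so that $e_0\le\delta$. We prove by induction on $t$ that
$$e_t\le\omega_j\delta\phi(t),\qquad1\le t\le2^r.\tag{3.6}$$
This bound also keeps the iterates in $\|q\|\le2\delta$. By telescoping,
$$q^{t+1}-q^*=(\Gamma_{b(t)}-\Gamma)(q^*)+\big[\Gamma_0(q^t)-\Gamma_0(q^*)\big]+\sum_{\ell=1}^{b(t)}\big[D_\ell(q^{t_\ell})-D_\ell(q^*)\big].\tag{3.7}$$

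Since $2^{b(t)}\ge t+1$, the first term is bounded by $\omega_{j+1}\delta\phi(t+1)$.

For $t\ge1$ we have $\phi(t)\le2\phi(t+1)/\theta$. Together with $\phi(1)\ge\theta$, this gives $e_t\le4\delta\phi(t+1)/\theta$, also for $t=0$. The second term is therefore bounded by $8\theta\delta\phi(t+1)$.

In the sum we have $t+1\le t_\ell+2^{\ell-1}\le2t_\ell$, and so
$$\phi(2^{\ell-1})\phi(t_\ell)\le2^{2-\ell}\phi(t+1).$$
The sum is thus bounded by $32\theta^2\delta\phi(t+1)$.

As $\omega_{j+1}+8\theta+32\theta^2\le\omega_j$, we obtain (3.6). Taking $t=2^r$ proves the error bounds. The iterates are compositions of holomorphic maps. ∎

In the next lemma an evaluation of $c_k$ counts as one operation.

**Lemma 3.3.** *Let $E=\max\{2,2^{i+4}/\log m\}$. An evaluation of $c_I^i$ needs $O(m(L+E))$ stored vectors and*
$$O\big(|I|(L+1)E^3\,2^{\frac14\log^2E}\big)$$
*operations, with absolute constants.*

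*Proof.* If $h_j\le i-d$, then $\eta_{i-d+1}<m^{-j/3}$, and hence $(j/3)\log m<2^{i-d+2}$. Thus
$$h_j\le i-d\quad\Longrightarrow\quad j<E2^{-d}.\tag{3.8}$$

At most one call is active at each depth, and it holds $O(m(r+1))$ vectors. If it has depth $j$ and $r\ge1$, then $r<\log(E/j)$ by (3.8). Since $\sum_{j\le E}\log(E/j)=O(E)$, the storage bound follows.

In (3.5), $\Gamma_0$ is evaluated $2^r$ times. For $\ell\ge1$, $\Gamma_\ell$ is evaluated only when $t$ is a positive multiple of $2^{\ell-1}$, that is, $2^{r-\ell+1}-1$ times. A call of index $i'$ therefore calls each child once with index $i'$, and at most $4^d$ times with index $i'-d$. Apart from these calls, a call on an interval $I'$ costs $O(4^r|I'|)$, where we take $r=0$ for a single step.

Fix a descendant $I'$ of $I$, possibly $I$ itself. Along a chain of nested calls from $I$ to $I'$ the indices form a non-increasing sequence. A given sequence that ends at $i-d$ belongs to at most $4^d$ chains. No index falls below $\min\{i,h_1\}$, so (3.8) with $j=1$ shows that the last call has $2^{d+r}\le E$. Each sequence thus accounts for work $O(E^2|I'|)$ on $I'$.

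It remains to count the sequences. There is one with $d=0$. Let $d\ge1$, and suppose that the last decrease is made by a call at depth $j$. That call uses no index below $h_j$, so $h_j\le i-d$. By (3.8), all decreases occur at depths less than $E2^{-d}$. In particular $d<\log E$. A sequence is determined by the depths of its $d$ unit decreases, so there are at most
$$(E2^{-d})^d=2^{d(\log E-d)}\le2^{\frac14\log^2E}\tag{3.9}$$
sequences for each $d$. There are at most $1+\log E\le E$ values of $d$. The lengths of all descendants sum to at most $(L+1)|I|$, which completes the proof. ∎

**Lemma 3.4.** *Suppose that a solution of (3.1) on an interval of depth 1 has all norms at most $1/2$. Let its input be known to within $\varepsilon'$, where $\varepsilon'+\eta_i\le1/8$. Then the pairs $(y_{k-1},p_k)$ on this interval can be written out in order, to within $2(\varepsilon'+\eta_i)$. This needs the storage of Lemma 3.3 and $L+1$ times its work bound, up to absolute constants.*

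*Proof.* Run (3.5) with index $i$ and store the inputs $\iota_a(v,q^{2^r})$. Then treat the children in the same way, from left to right.

On $\|v\|\le3/4$ the map $q^*$ has Lipschitz constant at most $4\delta_I$. By (3.3) and Lemma 3.2, an input error $e$ at depth $j$ leads to input errors at most $(1+4\theta_j^3)e+2\theta_j^3\eta_i$ for the children. Since $\sum_j\theta_j^3<10^{-3}$, all errors stay below $2(\varepsilon'+\eta_i)\le1/4$, and all inputs stay in the ball $\|v\|\le3/4$. We keep one list of inputs per depth, and the intervals at each depth are disjoint. ∎

## 4. Solution of the optimality systems

### 4.1. The linear-quadratic case

We now prove Theorem 2.1. Constants depend only on $\beta$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the block norms.

*Stability.* Let $\mathcal A(y,p)=(g',g)$. Then
$$y=-\mathcal K^{-1}(g+\mathcal Gp),\qquad p=p^\circ-\mathcal K^{-*}\mathcal W\mathcal K^{-1}\mathcal Gp,\qquad p^\circ=-\mathcal K^{-*}(g'+\mathcal W\mathcal K^{-1}g).$$
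The blocks of $\mathcal K^{-1}$ have norm at most 1 and $\sum_k\tau_k=2$, so $\|p^\circ\|_\infty\le\|g'\|_1+2\|g\|_1$. The Cauchy–Schwarz inequality and $\mathcal W\ge0$ give
$$\beta\|\mathcal Gp\|_1^2\le\langle\mathcal Gp,p\rangle\le\langle\mathcal Gp,p^\circ\rangle\le\|\mathcal Gp\|_1\|p^\circ\|_\infty .$$
Hence $\|(y,p)\|_\infty\le C\|(g',g)\|_1$. Thus $\mathcal A$ is invertible, the blocks of $\mathcal A^{-1}$ are bounded by $C$, and so is the solution of (2.4).

After scaling the data and $\varepsilon$ down by a constant, we may assume that the solution has all norms at most $1/2$. The system (2.4) has the form (3.1) with $\kappa=3/\beta$, and all maps $c_I$ and $c_I^i$ are affine.

*The interface system.* Let $x$ collect the values of $y$ and $p$ at the $Q+1$ endpoints of the intervals of depth 1, with the Euclidean norm. We eliminate the other unknowns from (1.1). The eliminated diagonal blocks have the same form as $\mathcal A$ and are invertible by the same argument. By Lemma 3.1, the remaining equations are the initial condition, the final condition, and the relations "output $=T_Iv+c_I(v)$". The Schur complement system therefore reads
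$$\mathcal Sx=\hat b,\qquad\mathcal S=\mathcal A_0+\mathcal A_1,\qquad\mathcal A_0=\begin{bmatrix}\mathcal W_0&-\mathcal K_0^*\\-\mathcal K_0&0\end{bmatrix}.$$
Here $\mathcal W_0=\operatorname{blkdiag}(0,\dots,0,W_N)$, the matrix $\mathcal K_0$ is formed like $\mathcal K$ from the products of the $A_k$ over the intervals, and $\mathcal A_1$ consists of the linear parts of the $c_I$.

Both $\mathcal S$ and $\mathcal A_0$ are self-adjoint, and hence so is $\mathcal A_1$. Different intervals have disjoint inputs and disjoint outputs, and $\delta_I\le2\kappa/Q$. The inverse $\mathcal S^{-1}$ is a submatrix of $\mathcal A^{-1}$, and the blocks of $\mathcal A_0^{-1}$ have norm at most 1. Consequently
$$\|\mathcal A_1\|\le C/Q,\qquad\|\mathcal S^{-1}\|,\|\mathcal A_0^{-1}\|\le CQ.$$
It follows that $\mathcal B=I+\mathcal A_0^{-1}\mathcal A_1$ and $\mathcal B^{-1}=I-\mathcal S^{-1}\mathcal A_1$ are both bounded by some $C_1\ge1$.

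*The iteration.* Replacing $c_I$ by $c_I^i$ gives $\tilde{\mathcal A}_1$ and $\tilde b$. By Lemma 3.2, $\|\tilde{\mathcal A}_1-\mathcal A_1\|\le C\eta_i/Q$ and $\|\tilde b-\hat b\|\le C\eta_i$. Starting from $x^0=0$, we use the Richardson iteration for the normal equations,
$$x^{l+1}=x^l+C_1^{-2}(I+\tilde{\mathcal A}_1\mathcal A_0^{-1})\big(\mathcal A_0^{-1}(\tilde b-\tilde{\mathcal A}_1x^l)-x^l\big).$$
Without the tildes, the iteration matrix is $I-C_1^{-2}\mathcal B^*\mathcal B$ and the fixed point is $x$. Since $\|x\|\le C\sqrt Q$, we obtain
$$\|x^{l+1}-x\|\le(1-C_1^{-4}+C\eta_i)\|x^l-x\|+CQ\eta_i.$$

Take the least $i$ with $\eta_i\le\varepsilon/(C_2N)$, where $C_2$ is sufficiently large. After $O(\log(N/\varepsilon))$ iterations the error is at most $\beta\varepsilon/16$. Lemma 3.4 then gives all $y_k$ and $p_k$ to within $\beta\varepsilon$, and hence all $u_k$ to within $\varepsilon$.

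Each iteration holds $O(Q)=O(m)$ slices. It applies $\mathcal A_0^{-1}$ by sweeps of cost $O(N)$, and it evaluates each $c_I^i$ of depth 1 a bounded number of times. Only slices of the same level are ever combined. Finally, $2^i\le C\log(N/\varepsilon)$, so $E\le C\Lambda$ and $L\le\Lambda$. Lemmas 3.3 and 3.4 give the stated bounds. ∎

### 4.2. The nonlinear case

Section 3 did not use linearity or convexity. Consider the minimization of $\sum_k\tau_kg_k(y_k)+\frac{\beta\tau}2\sum_k\|u_k\|^2$ subject to
$$y_k=A_ky_{k-1}+\tau F_k(y_{k-1})+\tau B_ku_k .$$
Put $H_k(y,p)=F_k'(y)^*p+\nabla g_{k-1}(y)$. The gradient method with step length $0<\gamma\le1/\beta$ and $u^0=0$ computes the state $y^\nu$ belonging to $u^{\nu-1}$, and then
$$p_N^\nu=\nabla g_N(y_N^\nu),\qquad p^\nu_{k-1}=A_k^*p^\nu_k+\tau H_k(y^\nu_{k-1},p^\nu_k),\qquad u_k^\nu=(1-\gamma\beta)u_k^{\nu-1}-\gamma B_k^*p_k^\nu .$$
Evaluations of $F_k$, $H_k$ and $\nabla g_N$ now also count as operations.

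**Theorem 4.1.** *Let the complexified spaces carry norms $|\cdot|$ in which $A_k,A_k^*,B_k,B_k^*$ are non-expansive. Suppose that $|y_k^\nu|,|p_k^\nu|\le R$ for $1\le\nu\le n$. Suppose also that $F_k$, $H_k$ and $\nabla g_N$ extend holomorphically to $|y|,|p|<4R$ and are bounded there by $R'$. Let $0<\varepsilon\le1/2$ and $\Lambda=n+\log(N/\varepsilon)$. Then $u^n$ can be written out to accuracy $\varepsilon$ in $|\cdot|$ with*
$$\text{storage}\le Cn\Lambda,\qquad\text{work}\le CN\,2^{\frac14\log^2\Lambda+C\log\Lambda},$$
*where $C$ depends only on $\beta$, $R$ and $R'$.*

*Proof.* Stack the iterates as $\mathbf y_k=(y_k^\nu)_{\nu\le n}$ and $\mathbf p_k=(p_k^\nu)_{\nu\le n}$, with the norm $\max_\nu|\cdot|/(2R)$. Each $u_k^\nu$ is a combination of the $B_k^*p_k^\mu$, $\mu\le\nu$, whose coefficients have absolute sum at most $1/\beta$. The stacked iterates therefore solve a system (3.1) with $\kappa$ independent of $n$, and their norms are at most $1/2$. Take $m=2$, so that $Q\le C$.

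We compute the values at the endpoints of the intervals of depth 1 in the order $y^1$ from left to right, $p^1$ from right to left, $y^2$, and so on. Each new value is $y_0$, a value of $\nabla g_N$, or a component of $T_Iv+c_I(v)$. The step equations are triangular in this order. By Lemma 3.1, the required component thus depends only on entries of $v$ that have already been computed, and we set the others to zero.

There are $O(n)$ such updates. Each has Lipschitz constant at most $C$ on $\|v\|\le3/4$, and replacing $c_I$ by $c_I^i$ adds an error at most $C\eta_i$. All endpoint errors are therefore at most $C^n\eta_i$, provided this is below $1/4$. A suitable $i$ with $2^i=O(\Lambda)$ makes them smaller than any prescribed constant multiple of $\varepsilon$.

Lemma 3.4 now gives the $\mathbf p_k$, and from them the $u_k^n$. A stacked vector has $n$ slices and a stacked operation costs $O(n)$. Since $n\le\Lambda$, the bounds follow. ∎

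For example, let the state equation be $y_t-\triangle y=\varphi(y)+u$, with a polynomial $\varphi$ treated explicitly and a tracking functional with bounded target. If the mass matrix is lumped and the discrete maximum principle holds, the maximum norm satisfies the assumptions on the operators. Boundedness of the iterates remains a hypothesis on the gradient method.

### 4.3. Reproducing a preconditioned iteration

A *linear sweep program* of length $n$ defines sequences $z^\nu=(z_k^\nu)_{k=1}^N$ for $\nu=1,\dots,n$. In a forward sweep, $z_k^\nu$ is a given affine function of a bounded number of the vectors $z^\mu_{k-1}$ with $\mu\le\nu$ and $z_k^\mu$ with $\mu<\nu$. A backward sweep uses $k+1$ in place of $k-1$. Values outside $1\le k\le N$ are zero. Applying one of the given linear maps counts as an operation. No stability assumption is made.

**Theorem 4.2.** *Let $L=\lceil\log N\rceil$ and $i=\lceil\log(2n)\rceil$. All values of a linear sweep program of length $n$ can be written out exactly, in order of increasing $k$, with*
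$$\text{storage }O\big(ni(L+1)\big)\qquad\text{and work }O\Big(Nn^3(L+1)^2\binom{L+i}{i}\Big).$$

*Proof.* Let $\mathbf y_k$ and $\mathbf p_{k-1}$ each hold a copy of $(z_k^\nu)_{\nu\le n}$. Give rank $2\nu-1$ to the copy of $z^\nu$ that travels in the direction of its sweep, and rank $2\nu$ to the other copy. To make all maps linear, let $\mathbf y$ also carry the scalar 1, with rank 0. We say that a linear map has *order* $e$ if it raises ranks by at least $e$. Orders add under composition.

The program has the form (3.1), where $A_k$ and $A_k'$ preserve ranks and $c_k$ has order 1. Bisect the whole time interval recursively. By induction, $\Gamma$ has order 1, so its linear part in $q$ is nilpotent. Hence (3.4) has a unique solution, and $q^*$ and $c_I$ have order 1 as functions of $v$.

We use (3.5) with $h=0$ in every call. We claim that $c_I^{i'}-c_I$ has order $2^{i'}+1$ for every $i'$. If this holds for the children, then $\Gamma_\ell-\Gamma$ has order $2^\ell+1$ and $D_\ell$ has order $2^{\ell-1}+1$. It follows by induction on $t$ that $q^t-q^*$ has order $t+1$. Indeed, the terms in (3.7) have orders $2^{b(t)}+1$, $t+2$ and $2^{\ell-1}+t_\ell+2$, all at least $t+2$. This proves the claim.

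No rank exceeds $2n\le2^i$, so index $i$ gives $q^*$ exactly. The procedure of Lemma 3.4 then writes out the exact values. We count the work as in Lemma 3.3. There are at most $\binom{L+i}i$ index sequences leading to a descendant $I'$, and each accounts for $O(4^i|I'|)$ stacked operations. Each active call holds $O(i)$ stacked vectors. ∎

For fixed $n$ the overhead is $O((\log N)^{\lceil\log n\rceil+3})$. The exponent grows like $\log n$, whereas for nested bisection it grows like $n$.

One step of the preconditioned MINRES method of [15] consists of a bounded number of sweeps and inner products. This includes the inexact evolutions with one multigrid cycle per time step. Each inner product can be accumulated while the program built so far is written out. For $n\ge2$ and $N\ge4$, the $n$th MINRES iterate can therefore be reproduced with $O(n\log n\log N)$ slices and work $Nn^{O(1)}(\log N)^{\log n+O(1)}$. The same applies to the preconditioners of [11]. Since the iterates are unchanged, any robustness of the iteration count in the mesh size or in $\beta$ is retained.

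## 5. Lower bound analysis

We now prove Theorem 2.2. The symbols $L,m,r,R$ are chosen afresh. Let $L,r,R$ be positive integers with
$$24R<\binom Lr,\tag{5.1}$$
and put
$$m=96sRL^2,\qquad P=m^L,\qquad d=2^r.$$
Note that $P\ge216$. We assume $N\ge6P$.

### 5.1. The hard problem

Let $\ell=\lfloor(N-1)/(3P)\rfloor\ge N/(6P)$. Divide the levels $1,\dots,3P\ell$ into $P$ consecutive *cells*, and divide each cell into thirds of $\ell$ levels.

A *pattern* is a tuple of cells $(z;w_1,\dots,w_r)$ with every $w_a$ to the left of $z$. For $1\le\nu<d$, put $w(\nu)=w_a$ if $2^{a-1}$ is the largest power of two dividing $\nu$.

To a pattern we attach orthonormal vectors $e_1,\dots,e_{2d}$, each with a *range* of levels. The range of $e_1$ and $e_{2d}$ runs from level 0 to the end of $z$. The range of $e_{2\nu}$ and $e_{2\nu+1}$ runs from the beginning of $w(\nu)$ to the end of $z$. The operators are the following orthogonal projections.

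- $A_k$ projects onto the span of the $e_i$ whose range contains both $k-1$ and $k$.
- $B_k$ projects onto the span of the $e_{2\nu}+e_{2\nu+1}$ for which $k$ lies in the first third of $w(\nu)$.
- $W_k$ projects onto the span of all $e_{2\nu-1}-e_{2\nu}$, $1\le\nu\le d$, if $k$ lies in the last third of $z$. Otherwise $W_k=0$.

Our problem is the orthogonal sum of these problems over all patterns, of which there are at most $P^{r+1}$. We take $f_k=\bar y_k=0$, and $y_0$ is the normalized sum of the vectors $e_1$. Thus (2.3) holds.

**Lemma 5.1.** *For every pattern, the $e_{2d}$-coordinate of $p_0$ exceeds $P^{-4d}$ in modulus.*

*Proof.* Consider one pattern with $y_0=e_1$, and put $\mu=\ell\tau\ge1/(6P)$. In the cell $z$, the coordinates $2\nu$ and $2\nu+1$ of the state have a common constant value $x_\nu$. The first coordinate is $x_0=1$ and the last is $x_d=0$. The least control cost that produces $x_\nu$ is $\beta x_\nu^2/\mu$. The optimal values therefore minimize
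$$\frac\mu4\sum_{\nu=1}^d(x_{\nu-1}-x_\nu)^2+\frac\beta\mu\sum_{\nu=1}^{d-1}x_\nu^2,$$
and satisfy $(2+4\beta/\mu^2)x_\nu=x_{\nu-1}+x_{\nu+1}$. They are nonnegative by the maximum principle, so $x_\nu\ge\mu^2x_{\nu-1}/6\ge P^{-3}x_{\nu-1}$ for $1\le\nu<d$.

By (2.4), the last coordinate of $p_0$ is $-\mu x_{d-1}/2$, which has modulus at least $P^{-3d}$. The normalization of $y_0$ multiplies this by at least $P^{-(r+1)/2}>P^{-d}$. ∎

**Proposition 5.2.** *Let a slice method with storage $s$ make at most $RN$ applications of the $A_k$ and $A_k^*$ on this problem. Then there is a pattern whose $e_{2d}$-coordinate is zero in every slice that the method holds at level 0.*

The proof occupies the next two subsections. We fix the run of the method and number its operations.

### 5.2. Choosing the pattern

An operation *uses* step $k$ if it applies $A_k$ or $A_k^*$. The *gate* of a cell $z$ is a least used step $k$ with $k$ in the middle third of $z$. Let $g(z)$ be the number of its uses. Then $\sum_zg(z)\le RN/\ell\le6RP$.

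Group the cells into an $m$-ary hierarchy of blocks, where a block of depth $j\in\{0,\dots,L\}$ has $m^{L-j}$ cells. Let $\bar g(I)$ be the mean of $g$ over a block $I$. For a block of depth less than $L$, its *head* consists of its first $m/(4L)$ children. Its *marker* is a cell that minimizes $g$ over the head. The gate of the marker is used at most $4L\bar g(I)$ times.

Call a child of $I$ *occupied* if, immediately after one of these uses, some stored slice has its level in that child. At most $4sL\bar g(I)$ children are occupied.

Choose a cell $z$ uniformly at random, and let $I_j$ be the block of depth $j$ that contains it. The expectation of $\bar g(I_j)$ is at most $6R$, and $I_{j+1}$ is a uniformly random child of $I_j$. So $I_{j+1}$ lies in the head with probability $1/(4L)$, and it is occupied with probability at most $24sLR/m=1/(4L)$. By Markov's inequality, $g(z)>24R$ with probability at most $1/4$.

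These probabilities add up to at most $3/4$. We fix a cell $z$ for which none of the events occurs, and let $z_j$ be the marker of $I_j$. The cells $z_0,\dots,z_{L-1},z$ are distinct and ordered from left to right.

Call a use of the gate of $z$ a *visit*, and a use of the gate of $z_j$ a *$j$-cut*. There are at most $24R$ visits, and
$$\text{immediately after a }j\text{-cut, no stored slice has its level in }I_{j+1}.\tag{5.2}$$

We define *witnesses* for sets $S\subseteq\{0,\dots,L-1\}$ recursively. A witness for the empty set is a single visit. If $j=\min S$, a witness for $S$ is an interval of operations that contains no $j'$-cut with $j'<j$, and contains two witnesses for $S\setminus\{j\}$ with a $j$-cut between them.

**Lemma 5.3.** *The number of sets that have a witness is at most the number of visits.*

*Proof.* We prove the following by downward induction on $j$. In every interval of operations, the number of subsets of $\{j,\dots,L-1\}$ with a witness there is at most the number of visits there. This is clear for $j=L$.

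For $j<L$, split the interval into pieces at its $j$-cuts. Let $S'\subseteq\{j+1,\dots,L-1\}$ have witnesses in exactly $n(S')$ pieces. A witness for $S'$ contains no $j$-cut, so it lies in one piece. Hence $S'$ has a witness only if $n(S')\ge1$, and $S'\cup\{j\}$ has one only if $n(S')\ge2$. The number of sets with a witness is thus at most $\sum_{S'}n(S')$. Applying the induction hypothesis to each piece bounds this sum by the number of visits. ∎

By (5.1), some set $S=\{j_1>j_2>\dots>j_r\}$ has no witness. We show that Proposition 5.2 holds for the pattern $(z;z_{j_1},\dots,z_{j_r})$.

### 5.3. Following a nonzero coordinate

Form a graph whose vertices are the pairs $(i,k)$ with $k$ in the range of $e_i$. Its edges are

- $(i,k-1)\sim(i,k)$;
- $(2\nu-1,k)\sim(2\nu,k)$ for $k$ in the last third of $z$;
- $(2\nu,k)\sim(2\nu+1,k)$ for $k$ in the first third of $w(\nu)$.

A nonzero coordinate in the result of an operation requires a nonzero coordinate of an argument at the same or an adjacent vertex. The only exception is the loading of $y_0$, which corresponds to the vertex $(1,0)$.

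Suppose that a slice at level 0 has a nonzero $e_{2d}$-coordinate. Tracing it backwards, we obtain a walk from $(1,0)$ to $(2d,0)$ that stays put or follows one edge in each operation. After each of these operations, some stored slice has the level of the walk. The walk moves between levels $k-1$ and $k$ only when step $k$ is used.

Let $b_\nu$ be the edge of coordinate $2\nu-1$ across the gate of $z$. Removing $b_1,\dots,b_d$ leaves parts $V_0,\dots,V_d$. The part $V_\nu$ consists of coordinate $2\nu-1$ to the right of the gate, all of coordinate $2\nu$, and coordinate $2\nu+1$ to the left of the gate, as far as these coordinates exist. The parts form a chain in which $b_\nu$ joins $V_{\nu-1}$ to $V_\nu$. The walk starts in $V_0$ and ends in $V_d$.

**Lemma 5.4.** *Let $0\le a\le r$, and let $0\le\nu<d$ be a multiple of $2^a$. Suppose that the walk is in $V_\nu$ after operation $t$ and in $V_{\nu+2^a}$ after operation $t'>t$. Then $(t,t']$ contains a witness for $\{j_1,\dots,j_a\}$.*

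*Proof.* For $a=0$ the walk crosses $b_{\nu+1}$, and this operation is a visit.

Let $a\ge1$. By shortening the interval, we may assume that strictly between $t$ and $t'$ the walk stays in parts $V_{\nu'}$ with $\nu<\nu'<\nu+2^a$. For these parts $w(\nu')$ is one of $z_{j_1},\dots,z_{j_a}$, so all their levels lie in $I_{j_a}$. After operation $t'$ the walk is in the cell $z$, which also lies in $I_{j_a}$. By (5.2), the interval $(t,t']$ contains no $j'$-cut with $j'<j_a$.

Put $c=\nu+2^{a-1}$, so that $w(c)=z_{j_a}$. Let $t_1$ and $t_2$ be the first and last times in the interval at which the walk is in $V_c$. By induction, $(t,t_1]$ and $(t_2,t']$ contain witnesses for $\{j_1,\dots,j_{a-1}\}$.

At time $t_1$ the walk is on coordinate $2c-1$, and at time $t_2$ it is on coordinate $2c+1$. The intermediate coordinate $2c$ meets the former only in the cell $z$, and the latter only in the first third of $w(c)$. So the walk crosses the gate of $w(c)$ during $(t_1,t_2]$. This operation is a $j_a$-cut, and $(t,t']$ is the required witness. ∎

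With $a=r$ and $\nu=0$ we obtain a witness for $S$. This contradiction proves Proposition 5.2. ∎

### 5.4. Choice of the parameters

*Proof of Theorem 2.2.* Take
$$r=\Big\lfloor\tfrac12\log\lambda-\log\log\lambda-1\Big\rfloor,\qquad L=2^r,\qquad R=\Big\lceil\tfrac1{24}\tbinom Lr\Big\rceil-1.$$
Then (5.1) holds and $R\le2^{r^2}$. For large $\lambda$,
$$\log m\le7+\log s+r^2+2r\le\log^2\lambda\,\log s.$$
Hence
$$\log P^{4d}=4\cdot4^r\log m\le\lambda\log s=\log\min\{N,1/\varepsilon\}.$$
In particular $N\ge6P$ and $\varepsilon\le P^{-4d}$. By Lemma 5.1 and Proposition 5.2, more than $RN$ applications of the $A_k$ and $A_k^*$ are needed. Finally, $\binom Lr\ge(L/r)^r$ gives
$$\log R\ge r(r-\log r)-O(1)=\tfrac14\log^2\lambda-O(\log\lambda\log\log\lambda).\qquad∎$$

## 6. Conclusions

Linear-quadratic problems satisfying (2.3), with fixed $\beta$, can be solved to accuracy $N^{-\alpha}$ with $O(\log N)$ time slices. This is the storage that bisection checkpointing uses for one gradient. Among slice methods with polylogarithmic storage, the optimal overhead is $(\log N)^{(1/4+o(1))\log\log N}$. In both bounds the constant $1/4$ comes from balancing the number of accuracy doublings against the number of time scales, as in (3.9). The same schedule applies to bounded gradient iterations for analytic semilinear problems, and it reproduces block-preconditioned Krylov iterations exactly.

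The constants in Section 3 are large, and we make no claim about practical running times. The lower bound is a worst-case statement with time-dependent operators. It does not exclude faster methods for a particular equation, and we have not determined whether combining vectors from different time levels can beat it.
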